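# ReLU kinks overdamp critically damped Polyak stepsizes: a sharp threshold for finding flat minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critically damped Polyak (CDP) stepsizes steer gradient descent toward flat minima of smooth losses by sustaining a barely damped oscillation. We ask what happens when this oscillation touches a ReLU kink, and answer the question for two-layer networks with positively correlated inputs, near regular interpolants. Each bounce off a kink at which a neuron would switch on removes a fixed fraction of the amplitude. Hence CDP passes through transversal deactivations but stops for good at the first activation, even with zero damping. Its loss then decays like $k^{-2}$ instead of $k^{-1}$. One arbitrarily light neuron can freeze a network at arbitrarily large sharpness. We also determine how far the critical factor $4$ must be raised. With factor $4e^{\delta_k}$ and $\delta_k\downarrow0$, these traps disappear exactly when $\sum_k\delta_k^2=\infty$. In that case the iterates slide along any number of kinks, and localized trajectories accumulate only at stationary points of the discontinuous sharpness.

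## 1. Introduction

An overparameterized loss $\mathcal L$ has a large set $\mathcal M=\mathcal L^{-1}(0)$ of minimizers. Which one gradient descent

$$\theta_{k+1}=\theta_k-\eta_k\nabla\mathcal L(\theta_k)$$

selects depends on the stepsizes. We study the rule

$$\eta_k=4e^{\delta_k-\kappa\mathcal L(\theta_k)}\frac{\mathcal L(\theta_k)}{\|\nabla\mathcal L(\theta_k)\|^2},\qquad \kappa\ge0,\quad \delta_k\ge0. \tag{1}$$

The case $\delta_k\equiv0$ is the CDP rule of Caporali, Altschuler and Hanin [CAH26]. For smooth, locally quadratic losses and large $\kappa$, they prove that the iterates oscillate across $\mathcal M$ with amplitude $s_k\asymp k^{-1/2}$. The center of the oscillation descends $\log\lambda_1$, the logarithm of the top Hessian eigenvalue, with stepsize $s_k^2$. This descent continues indefinitely because $\sum_k s_k^2=\infty$, although the sum diverges only logarithmically.

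The experiments of [CAH26] include ReLU networks, where $\mathcal M$ has creases and $\lambda_1$ jumps across them. The factor $4$ is calibrated to a quadratic, and CDP has no mechanism for restoring lost amplitude. *Is the factor $4$ still critical when the oscillation touches a kink? If not, what must replace it?*

**Theorem 1.1 (Informal).** *Train a two-layer ReLU network on positively correlated inputs with rule (1), near interpolants at which the neurons on kinks carry a small share of the tangent kernel.*

1. *The iterates descend $\log\lambda_1$ along $\mathcal M$, subject to the constraint that a neuron which is off on a sample stays off.*
2. *If $\sum_k\delta_k^2$ is small, each point where this descent would switch a neuron on is a trap. CDP converges next to that point for every $\kappa\ge0$, with $\mathcal L(\theta_k)\asymp k^{-2}$.*
3. *If $\delta_k\downarrow0$, $\sum_k\delta_k^2=\infty$ and $\kappa$ is large, then the loss tends to zero and every limit point is stationary for the sharpness.*

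The formal statements are in Section 3. We first comment on three aspects.

- *Hidden damping.* The explicit damping in CDP lowers the amplitude by order $s_k^3$ per step. A kink lowers it by order $s_k^2$ per step on average, so tuning $\kappa$ cannot compensate.
- *The threshold.* The trap applies to every stepsize rule whose Polyak factor stays near $4$ and exceeds $4$ by amounts of small $\ell^2$ norm. Among power laws, $\delta_k\propto(k+1)^{-1/2}$ is the fastest decay that removes it.
- *Scope.* The results concern full-batch training at small loss, where "small" depends on the weight of the lightest neuron. They do not conflict with the ReLU experiments of [CAH26], which use minibatches and Gaussian inputs. We do not treat deeper networks or negatively correlated inputs.

### 1.1. Example

Take two unit vectors $x_1,x_2\in\mathbb R^2$ with $\langle x_1,x_2\rangle=\frac12$, labels $y_1=y_2=1$, and two neurons.

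**Proposition 1.2.** *For every $R\ge2$ there is an interpolant $q$, whose second neuron may be taken arbitrarily light, and an open set of initializations accumulating at $q$, with the following properties.*

1. *For every $\kappa\ge0$, CDP started in this set close enough to $q$ converges to an interpolant with $\lambda_1>R^2$.*
2. *Let $\kappa$ be large, $\delta_k\downarrow0$ and $\sum_k\delta_k^2=\infty$. If $\theta_0$ is in this set close enough to $q$, and $\delta_0$ is small enough, then rule (1) reaches an iterate with $\lambda_1<4$ and loss $O(\mathcal L(\theta_0)+\delta_0)$.*

**Outline.** Section 2 discusses related results, Section 3 states the theorems, and Section 4 explains the mechanism. Appendix A contains the proofs, and Appendix B treats the example.

## 2. Prior Work

*Drift along smooth manifolds of minima.* Sharpness-reducing drift has been established for normalized gradient descent [ALP22], label noise [LWA22], sharpness-aware minimization [WML23], and gradient descent near the critical constant stepsize [MV26]. The closest work is [CAH26]. These analyses all expand a smooth loss around a smooth manifold. Between kinks we use the mechanisms of [CAH26], namely alignment with the top eigenvector and a two-step cancellation of cubic terms. We rederive them in the form we need.

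*Nonsmooth losses.* Josz [Jos26] treats normalized gradient descent on locally Lipschitz semialgebraic objectives, assuming a Lyapunov function that is continuous on its domain and decreases at each step near the nonoptimal minimizers. His condition $\sum_k\alpha_k^p=\infty$ on the step lengths $\alpha_k$ resembles our threshold. There the step lengths are prescribed. Here they result from the dynamics, and determining them is the main issue. We also assume no Lyapunov function.

*ReLU networks at large stepsizes.* Oscillations in particular low-dimensional ReLU models are analyzed in [ABC+22, CB22, Hof26]. The central-flow analysis of [EA26] notes that its explicit drift requires the oscillation to stay in one activation region. We are not aware of an earlier result on the flatness bias of Polyak-type steps that repeatedly cross activation boundaries.

*Tools.* Viewing a doubled projection step as a reflection goes back at least to Motzkin and Schoenberg [MS54]. Our limit equation is a reflection problem of Skorokhod type, as in [HR81]. The final passage from limit trajectories to stationary points follows the standard argument of [BHS05, DDKL20].

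## 3. Main results

Fix $\mu\in(0,\frac12]$ and data $(x_i,y_i)_{i\le m}$ with

$$\mu\le G_{il}:=\langle x_i,x_l\rangle\le1\qquad\text{for all }i,l.$$

Any dataset has this form after appending a large enough bias coordinate and rescaling. For $\theta=(a_j,w_j)_{j\le W}$, set

$$z_{ji}=\langle w_j,x_i\rangle,\qquad r_i(\theta)=\sum_ja_j\max(z_{ji},0)-y_i,\qquad\mathcal L=\tfrac12\|r\|^2.$$

A *pattern* is a set $S$ of pairs $\alpha=(j,i)$. It defines quadratic polynomials $r^S_i=\sum_{j:(j,i)\in S}a_jz_{ji}-y_i$. Let $J_S$ be their Jacobian, $K_S=J_SJ_S^T$ the kernel, and $\lambda_S$ its top eigenvalue. Write $\nabla^S$ for the Riemannian gradient on $\mathcal M_S=\{r^S=0\}$.

The active pattern is $A(\theta)=\{\alpha:z_\alpha(\theta)>0\}$, and we use the usual convention $\nabla\mathcal L=J_{A(\theta)}^Tr$. Put $K(\theta)=K_{A(\theta)}(\theta)$. Its top eigenvalue $\lambda_1(\theta)$ is the *sharpness*. A *kink* of $\theta$ is a pair with $z_\alpha(\theta)=0$. At an interpolant without kinks, $\lambda_1$ is the top Hessian eigenvalue. A pattern $S$ is *compatible* with $q$ if it consists of $A(q)$ and some kinks of $q$.

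Throughout, $\varepsilon>0$ is a small constant depending only on $m$ and $\mu$.

**Definition 3.1.** A point $q\in\mathcal M$ is *regular* if

- every $a_j$ is nonzero;
- all entries and all eigenvalues of $K(q)$ are at least $\mu\lambda_1(q)>0$;
- the neurons that have a kink satisfy $\sum a_j^2\le\varepsilon^2\lambda_1(q)$.

A regular point is *blocked* if it has a kink and, with $S=A(q)$, every kink $\alpha$ satisfies $\langle\nabla z_\alpha,-\nabla^S\log\lambda_S(q)\rangle>0$.

When $\lambda_1\asymp W\max_ja_j^2$, as in a wide network with weights of comparable size, the third condition allows a fixed fraction of the neurons to sit on kinks.

Call $\theta$ *aligned* if $r(\theta)\neq0$ and its angle to the top eigenline of $K(\theta)$ has tangent at most $\varepsilon$. A *run* is a gradient descent trajectory from an aligned point with

$$\eta_k=4e^{\gamma_k}\frac{\mathcal L(\theta_k)}{\|\nabla\mathcal L(\theta_k)\|^2},\qquad|\gamma_k|\le\varepsilon .$$

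The $\gamma_k$ may be chosen adaptively, and $\gamma_k^\pm$ denote their positive and negative parts. The *clock* and the *surviving pattern* of a run are

$$\tau_k=\sum_{t<k}\eta_t\mathcal L(\theta_t),\qquad S_k=\bigcap_{t\le k}A(\theta_t).$$

**Theorem 3.2 (Kinks are traps).** *Let $q$ be blocked. There are $\rho_0,C>0$ such that every run with $A(\theta_0)=A(q)$ and*

$$\Delta:=\|\theta_0-q\|+\sum_k(\gamma_k^+)^2\le\rho_0$$

*converges to some $\theta_\infty\in\mathcal M$ and satisfies*

$$\sup_k\|\theta_k-q\|+\sum_k\mathcal L(\theta_k)+|\lambda_1(\theta_\infty)-\lambda_1(q)|\le C\Delta .$$

*For each $\kappa\ge0$, CDP from an aligned $\theta_0$ with $A(\theta_0)=A(q)$, close enough to $q$, is such a run. Moreover, $\mathcal L(\theta_k)\asymp k^{-2}$ as $k\to\infty$.*

To describe the motion along $\mathcal M$, define a *one-way trajectory* to be a Lipschitz path $p(t)\in\mathcal M$, together with nonincreasing patterns $S=S(t)$ compatible with $p(t)$, such that for almost every $t$

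$$\dot p=-\nabla^S\log\lambda_S(p)-\sum_{\alpha\notin S}\nu_\alpha\nabla^Sz_\alpha(p),\qquad\nu_\alpha\ge0,\quad\nu_\alpha z_\alpha(p)=0. \tag{2}$$

A point is *stationary* if the right side vanishes for some compatible $S$ and some such $\nu$. This is the Karush–Kuhn–Tucker condition for minimizing $\lambda_S$ on $\mathcal M_S$ subject to $z_\alpha\le0$ for $\alpha\notin S$.

In the next two theorems, $\mathcal K$ is a compact set of regular points and $U=\{\theta:\operatorname{dist}(\theta,\mathcal K)\le\rho\}$. The radius $\rho$ is small enough in terms of $\mathcal K$ and $\kappa$.

**Theorem 3.3 (Slow dynamics).** *Fix $\kappa\ge0$. Consider a sequence of segments $(\theta_k)_{k'\le k\le k''}$ of runs that have stayed in $U$ and satisfy $\gamma_k\ge-\kappa\mathcal L(\theta_k)$. Suppose that the maximal loss on the segment tends to $0$ and $\tau_{k''}-\tau_{k'}\to T<\infty$. Then, along a subsequence, there is a one-way trajectory on $[0,T]$ with*

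$$\max_{k'\le k\le k''}\big\|\theta_k-p(\min\{\tau_k-\tau_{k'},T\})\big\|\to0 .$$

*Its patterns occur among the $S_k$ of the segments. While its pattern is constant, $\frac{d}{dt}\log\lambda_S(p)=-\|\dot p\|^2$ almost everywhere.*

**Theorem 3.4 (Removing the traps).** *There are $\kappa_0,C$ such that the following holds for $\kappa\ge\kappa_0$. Let $\varepsilon\ge\delta_0\ge\delta_1\ge\dots\to0$ with $\sum_k\delta_k^2=\infty$, and apply rule (1) from an aligned $\theta_0\in U$. Then $\mathcal L(\theta_k)\le C(\mathcal L(\theta_0)+\delta_0)$ as long as the iterates remain in $U$. If they always remain in $U$, then:*

- *$\mathcal L(\theta_k)\to0$ and $\tau_k\to\infty$;*
- *$S_k$ eventually equals a fixed pattern $S$, and $\lambda_S(\theta_k)$ converges;*
- *every limit point of $(\theta_k)$ is stationary.*

Theorems 3.2 and 3.4 match. Let $q$ be blocked, with no stationary point nearby, and let $\kappa\ge\kappa_0$. Use a late tail of a schedule $\delta_k\downarrow0$, starting as in Theorem 3.2. If $\sum\delta_k^2<\infty$, the iterates stay arbitrarily close to $q$ when the tail is late enough and $\theta_0$ is close enough. If $\sum\delta_k^2=\infty$, they always leave a fixed neighborhood of $q$, while the loss remains small.

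Finally, we follow CDP along a whole path.

**Corollary 3.5 (CDP stops at the first activation).** *Let $p:[0,T]\to\mathcal M$ be a one-way trajectory of regular points with $\nu\equiv0$, which arrives at a blocked point $q=p(T)$ with pattern $A(q)$. Suppose that, for $t<T$, it has kinks only at finitely many times $t_i>0$. Suppose each $p(t_i)$ has exactly one kink, whose preactivation has strictly negative left and right derivatives.*

*Then for every $\kappa\ge0$, CDP from an aligned $\theta_0$ close enough to $p(0)$ converges with $\mathcal L(\theta_k)\asymp k^{-2}$. Its limit tends to $q$ as $\theta_0\to p(0)$.*

## 4. Proof outline

This section is only a guide. Consider one residual in the plane,

$$r(y,z)=\begin{cases}y+bz,&z\le0,\\ y+b'z,&z>0,\end{cases}\qquad0<b<b'.$$

The two sides have sharpness $\lambda=1+b^2$ and $\lambda'=1+b'^2$. Undamped CDP reflects $\theta$ across the zero line of its current linear piece, so it preserves the amplitude while it stays on one side.

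Now let one end of the oscillation just cross the kink, at $(y,0^+)$ with $y>0$. The next iterate is $(y,0)-2y(1,b')/\lambda'$. It lies on the inactive side and has residual

$$-\frac{\lambda-(b'-b)^2}{\lambda'}\,y .$$

The bounce is therefore inelastic. For a weak kink, the fraction of amplitude retained is essentially the ratio of the two sharpnesses.

A bounce at amplitude $s$ also pushes the center back by order $s$. In a network, the sharpness drift has speed of order $s^2$ and returns the center after order $1/s$ steps. The excess $\delta_k$ raises the amplitude by about $2\delta_ks$ per step. On average,

$$s_{k+1}-s_k\approx2\delta_ks_k-cs_k^2 .$$

This suggests $s_k\asymp\max(\delta_k,1/k)$, so that the clock $\sum s_k^2$ diverges exactly when $\sum\delta_k^2$ does.

The proof replaces this averaging by two potentials, both comparable to the amplitude. The first decreases at bounces and gives the trap. The second adds truncated distances to the kinks and *increases* at bounces, even when many kinks are hit at once. It shows that the amplitude cannot collapse faster than predicted. Positive correlation supplies the signs: all residuals flip together, so all preactivations of a neuron rise and fall together.

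## Appendix A. Polyak dynamics at ReLU kinks

### A.1. Conventions

A constant is *structural* if it depends only on $m$ and $\mu$, and $O_*(\cdot)$ hides only structural constants. We choose $\varepsilon$ small in terms of these. The constants in $c$, $C$ and $O(\cdot)$ may also depend on the network, the data, $\varepsilon$ and $\mathcal K$. They do not depend on $\rho$, on the run or, unless stated, on $\kappa$. The radius $\rho$ is chosen last.

Let $q\in\mathcal K$ and $\lambda=\lambda_1(q)$, and let $u$ be the positive unit top eigenvector of $K(q)$. The eigenvalue equation gives $u_i\ge\mu\|u\|_1\ge\mu$. The matrix $K(q)-\mu\lambda uu^T$ is entrywise nonnegative and has the positive eigenvector $u$, so its spectral radius is $(1-\mu)\lambda$. Hence the other eigenvalues of $K(q)$ lie in $[\mu\lambda,(1-\mu)\lambda]$.

For $\alpha=(j,i)$, put $\hat a_\alpha=|a_j(q)|/\sqrt\lambda$. Then

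$$\sum_{\alpha\text{ a kink of }q}\hat a_\alpha^2\le m\varepsilon^2. \tag{3}$$

Choose a ball $B_q$ centered at $q$ on which the nonzero preactivations of $q$ keep their signs, $|a_j/a_j(q)-1|\le\varepsilon$, and

$$J_S(\theta)J_{S'}(\theta')^T=K(q)+O_*(\varepsilon^2\lambda) \tag{4}$$

for all $\theta,\theta'\in B_q$ and all $S,S'$ compatible with $q$. To see that this is possible, take $\theta=\theta'=q$. The $(i,l)$ entry on the left is the sum of $z_{ji}z_{jl}+a_j^2G_{il}$ over those $j$ with $(j,i)\in S$ and $(j,l)\in S'$. Terms absent from $K(q)$ come from kinked neurons and have $z_{ji}z_{jl}=0$. They contribute at most $\varepsilon^2\lambda$, and continuity gives (4).

Fix finitely many such balls whose concentric balls $\frac14B_q$ cover $\mathcal K$. For small $\rho$, the balls $\frac13B_q$ cover $U$. Call $B_q$ a *chart at time $k$* if $\theta_k\in\frac12B_q$. Steps from aligned points of $U$ have length $O(\rho)$, so a chart contains any structurally bounded number of neighboring iterates.

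Below, $\theta_0,\dots,\theta_k\in U$, and $q,\lambda,u,\hat a$ refer to any chart at time $k$. A finite run may be continued with $\gamma=0$ when we need further iterates. Write

$$r_k=r(\theta_k),\qquad A_k=A(\theta_k),\qquad\ell_k=\|r_k\|/\sqrt\lambda,\qquad h_k=\eta_k\mathcal L(\theta_k).$$

### A.2. Alignment and activation patterns

**Lemma A.1 (Alignment).** *Every iterate is aligned. Moreover,*

$$\eta_k\lambda=2+O_*(\varepsilon),\qquad r_k=\pm\sqrt\lambda\,\ell_k\big(u+O_*(\varepsilon)\big),\qquad\ell_{k+1}=\big(1+O_*(\varepsilon)\big)\ell_k,$$

*and the sign alternates with $k$.*

*Proof.* By (4) and the spectral gap, the top eigenvector of $K(\theta)$ is $u+O_*(\varepsilon^2)$ on $B_q$. So if $\theta_k$ is aligned, then $r_k=\varrho(u+\omega)$ with $\omega\perp u$ and $\|\omega\|\le\varepsilon+O_*(\varepsilon^2)$. The first estimate follows from $\eta_k=2e^{\gamma_k}\|r_k\|^2/r_k^TK(\theta_k)r_k$.

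Along the segment from $\theta_k$ to $\theta_{k+1}$, the active pattern is piecewise constant and compatible with $q$. Integrating the derivative of $r$ and using (4) gives

$$r_{k+1}=\varrho\big[(1-\eta_k\lambda)u+(I-\eta_kK(q))\omega+O_*(\varepsilon^2)\big].$$

On $u^\perp$, the norm of $I-\eta_kK(q)$ is at most $1-2\mu+O_*(\varepsilon)$. The new angle therefore has tangent at most $(1-2\mu)\varepsilon+O_*(\varepsilon^2)\le\varepsilon$. The remaining claims follow from the same display. ∎

In particular, the entries of $r_k$ share a sign. Call $k$ a *peak* for neuron $j$ if $a_j(\theta_k)r_k$ is positive, and a *trough* otherwise. Peaks and troughs alternate. For $\alpha=(j,i)$, define

$$\Lambda_{k,\alpha}=\eta_k|a_j(\theta_k)r_{k,i}|=\big(2u_i+O_*(\varepsilon)\big)\hat a_\alpha\ell_k\in[\mu\hat a_\alpha\ell_k,\,3\hat a_\alpha\ell_k].$$

The update of the preactivations is

$$z_{ji}(\theta_{k+1})-z_{ji}(\theta_k)=\mp\sum_{l:(j,l)\in A_k}\Lambda_{k,jl}G_{il}, \tag{5}$$

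with the minus sign at peaks.

**Lemma A.2 (Deactivation is permanent).** *If $\alpha=(j,i)\notin S_k$, then $\alpha\in A_k$ is possible only when $k$ is a peak for $j$, and $z_\alpha(\theta_k)\le3m\hat a_\alpha\ell_k$. There is a structural $k_*\ge1$ such that $\alpha\notin S_{k-k_*}$ implies $z_\alpha(\theta_k)\le O_*(\varepsilon)\hat a_\alpha\ell_k$.*

*Proof.* By (5), the pairs of neuron $j$ that are active at a trough are also active at both adjacent peaks. Adding two consecutive updates therefore gives

$$z_{ji}(\theta_{k+2})-z_{ji}(\theta_k)=-\sum_{l:(j,l)\in A_k\triangle A_{k+1}}\Lambda_{k,jl}G_{il}+O_*(\varepsilon)\hat a_\alpha\ell_k. \tag{6}$$

If $\alpha\in A_k\triangle A_{k+1}$, the right side is at most $-(\mu^2-O_*(\varepsilon))\hat a_\alpha\ell_k<0$.

Suppose $\alpha$ is inactive at a trough $k$. If it is inactive at $k+1$, then it is inactive at $k+2$ by (5). Otherwise it is inactive at $k+2$ by (6). A pair inactive at a peak is also inactive at the next trough. So a pair that is inactive once is inactive at every later trough. Applying (5) at a peak gives the first bound.

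For the second bound, set $y_t=z_\alpha(\theta_t)^+/(\hat a_\alpha\ell_t)\le3m$ at peaks $t\ge k-k_*$. By (6), $y_t>0$ implies $y_{t+2}\le(y_t-\mu^2/2)^+$, while $y_t=0$ implies $y_{t+2}\le O_*(\varepsilon)$. Thus $y_t$ reaches zero after a structurally bounded number of steps and stays $O_*(\varepsilon)$ afterwards. ∎

### A.3. Tubular expansions

A pair in $A(q)$ is active at both $k$ and $k+1$, so it belongs to $S_k$ by Lemma A.2. Hence $S=S_k$ is compatible with $q$, and $E_k:=A_k\setminus S_k$ consists of kinks of $q$. Lemma A.2 and (3) give

$$r^S(\theta_k)=r_k+O_*(\varepsilon^2)\|r_k\|.$$

By (4), $\mathcal M_S$ is a smooth manifold in $B_q$. Write $\theta_k=p_k+n_k$, where $p_k$ is the nearest point of $\mathcal M_S$. Set $s_k=\|n_k\|$ and $D_{k,\alpha}=-z_\alpha(p_k)$. Let $e_k$ be the tangent of the angle between $n_k$ and the top eigenline of $H=J_S(p_k)^TJ_S(p_k)$.

We have $n_k=J_S(p_k)^T\xi$ with $K_S(p_k)\xi=r^S(\theta_k)+O(s_k^2)$. Thus $\xi=\pm\lambda^{-1/2}\ell_k(u+O_*(\varepsilon))$, with the sign of $r_k$. It follows that

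$$s_k=\big(1+O_*(\varepsilon)\big)\ell_k,\qquad h_k=\big(1+O_*(\varepsilon)\big)s_k^2,\qquad e_k=O_*(\varepsilon),\qquad\mathcal L(\theta_k)\asymp s_k^2 .$$

For $\alpha=(j,i)$, linearity of $z_\alpha$ gives

$$D_{k,\alpha}+z_\alpha(\theta_k)=a_j(p_k)\sum_{l:(j,l)\in S}\xi_lG_{il}. \tag{7}$$

With Lemma A.2, we obtain a structural $M_0$ such that

$$D_{k,\alpha}\ge-M_0\hat a_\alpha s_k\quad(\alpha\notin S_k),\qquad D_{k,\alpha}\le M_0\hat a_\alpha s_k\quad(\alpha\in E_k). \tag{8}$$

Step $k$ is a *switch* if $S_{k+1}\ne S_k$. Otherwise it is *free* if $E_k=\emptyset$, and a *bounce* if $E_k\neq\emptyset$. Let $\chi_k$ be the indicator of a bounce. A bounce is *settled* if $k\ge k_*$ and $S_{k-k_*}=S_k$. There are at most $Wm$ switches, so all but a bounded number of steps are free or settled bounces.

At a settled bounce,

$$D_{k,\alpha}\ge\tfrac12\mu^2\hat a_\alpha s_k\qquad(\alpha\in E_k). \tag{9}$$

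Indeed, $k$ is a peak for the neuron $j$ of $\alpha$. The pattern $S$ contains a pair of this neuron, since otherwise the neuron would be entirely inactive at the trough $k-1$ and would not have moved. The right side of (7) is therefore at least $(\mu^2-O_*(\varepsilon))\hat a_\alpha s_k$, while $z_\alpha(\theta_k)\le O_*(\varepsilon)\hat a_\alpha s_k$.

Let $Q$ be the homogeneous quadratic part of $r^S$, and define

$$\phi_k=-\frac{2\langle J_S(p_k)n_k,Q(n_k)\rangle}{\lambda_S(p_k)\,s_k}=O(s_k^2),\qquad\sigma_k=\sum_{\alpha\in E_k}\hat a_\alpha^2 .$$

At a bounce, $c\le\sigma_k\le m\varepsilon^2$.

**Lemma A.3 (One step).** *At a free step,*

$$p_{k+1}=p_k-h_k\nabla^S\log\lambda_S(p_k)+O\big(s_k^2(e_k+s_k)\big), \tag{10}$$

$$s_{k+1}^2e_{k+1}\le(1-\mu/2)s_k^2e_k+Cs_k^3, \tag{11}$$

$$s_{k+1}+\tfrac12\phi_{k+1}=s_k+\tfrac12\phi_k+\big(2+O_*(\varepsilon)\big)\gamma_ks_k+O\big(s_k^2(e_k+s_k)\big). \tag{12}$$

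*At a bounce, for a structural $M_1$,*

$$p_{k+1}=p_k-\sum_{\alpha\in E_k}\Lambda_{k,\alpha}\nabla^Sz_\alpha(p_k)+O(s_k^2),\qquad s_{k+1}\ge(1-M_1\sigma_k-5\gamma_k^-)s_k. \tag{13}$$

*At a settled bounce,*

$$s_{k+1}\le(1+3\gamma_k^+-c)s_k. \tag{14}$$

*Proof.* Drop the index $k$, mark the next iterate by a prime, and put $J=J_S(p)$. Let $P$ be the orthogonal projection onto $T_p\mathcal M_S$, and let $d=-\eta P\nabla\mathcal L(\theta)$.

The point $\theta'-d$ projects to $p$. Within distance $O(s)$ of $p$, the nearest-point map has derivative $P+O(s)$. Hence $p'=p+d+O(s\|d\|)$.

Next, expand $\|\theta'-p\|^2$ both as $\|n-\eta\nabla\mathcal L\|^2$ and as $\|n'+p'-p\|^2$. Use $\eta^2\|\nabla\mathcal L\|^2=4e^\gamma h$ and $\langle n',p'-p\rangle=O(s\|p'-p\|^2)$ to get

$$s'^2=s^2+4(e^\gamma-1)h-2\eta\big(\langle\nabla\mathcal L,n\rangle-2\mathcal L\big)-\big(1+O(s)\big)\|p'-p\|^2. \tag{15}$$

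*Free step.* Here $r=Jn+Q(n)$. Since $PJ^T=0$, we have $P\nabla\mathcal L=P\sum_ir_i\nabla^2r_i^S\,n$. Let $v$ be a unit top eigenvector of $K_S(p)$. With a common sign,

$$r=\pm s\sqrt{\lambda_S}\,v+O(s(e+s)),\qquad n=\pm sJ^Tv/\sqrt{\lambda_S}+O(se).$$

The perturbation formula for a simple eigenvalue gives $\nabla\lambda_S=2\sum_iv_i\nabla^2r_i^S\,J^Tv$. Thus $P\nabla\mathcal L=\frac12s^2\nabla^S\lambda_S+O(s^2(e+s))$. Since $\mathcal L=\frac12\lambda_Ss^2(1+O(e+s))$, this proves (10).

We also have $n'=(I-\eta H)n+O(s^2)$, and the top eigenline of $H$ moves by $O(s^2)$. The spectral bounds used in Lemma A.1 give $e'\le(1-\mu)e+Cs$. Together with $s'=(1+O_*(\varepsilon))s$, this proves (11).

Finally, $\langle\nabla\mathcal L,n\rangle-2\mathcal L=\langle r,Q(n)\rangle$ and $\eta\lambda_S=2+O(|\gamma|+e+s)$. Taking square roots in (15) yields

$$s'=s+\big(2+O_*(\varepsilon)\big)\gamma s+\phi+O\big(s^2(e+s)\big).$$

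The expression defining $\phi$ is smooth in $(p,n)$ for $n\ne0$, and it is odd and positively homogeneous of degree two in $n$. Also $\|n'+n\|=O(s(|\gamma|+e+s))$. Hence $\phi+\phi'=O(s^2(|\gamma|+e+s))$, which gives (12).

*Bounce.* By (8), $z_\alpha(p)=O(s)$ for $\alpha\in E$. The time $k$ is a peak for each of these pairs, so

$$\eta\nabla\mathcal L=\eta J^Tr+\sum_{\alpha\in E}\Lambda_\alpha\nabla z_\alpha+O(s^2).$$

This proves the first part of (13). Gradients $\nabla z_\alpha$ of different neurons are orthogonal, so $\|p'-p\|^2=O_*(\sigma)s^2$.

For $A=A_k$, we have $J_A(\theta)n=r-r^A(p)+O(s^2)$ and $r^A_i(p)=\sum_{j:(j,i)\in E}a_j(p)z_{ji}(p)$. Therefore

$$\eta\big(\langle\nabla\mathcal L,n\rangle-2\mathcal L\big)=\sum_{\alpha\in E}\Lambda_\alpha D_\alpha+O(s^3).$$

The sum is $O_*(\sigma)s^2$ by (8). At a settled bounce it is at least $cs^2$ by (9). Substitution in (15) gives the two remaining inequalities. ∎

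### A.4. Two potentials

**Lemma A.4 (Upper potential).** *For a sufficiently large constant $M$, the quantity $V_k=s_k+\frac12\phi_k+Ms_k^2e_k$ lies in $[s_k/2,2s_k]$ and satisfies*

$$V_{k+1}-V_k\le\begin{cases}(3\gamma_k^+-\gamma_k^-)s_k+Cs_k^3-s_k^2e_k&\text{at a free step},\\ 3\gamma_k^+s_k-cs_k&\text{at a settled bounce}.\end{cases}$$

*At every step, $V_{k+1}\le CV_k$. For CDP, if the steps $t,\dots,k-1$ are free, then*

$$s_k\ge\tfrac14s_te^{-C_\kappa(\tau_k-\tau_t)}. \tag{16}$$

*Proof.* At a free step, add $M$ times (11) to (12). At a settled bounce, use (14) and $V_k=s_k+O(s_k^2)$. At every step, $s_{k+1}\le2s_k$.

For (16), set $V_k^-=s_k+\frac12\phi_k-Ms_k^2e_k\in[s_k/2,2s_k]$. For CDP, $|\gamma_k|\le C\kappa s_k^2$. So (11) and (12) give $V^-_{k+1}\ge(1-C_\kappa s_k^2)V_k^-$ at free steps. Multiplying these inequalities proves (16). ∎

**Lemma A.5 (Lower potential).** *Assume $\gamma_k\ge-\kappa\mathcal L(\theta_k)$. Fix a chart and a pattern $S$, and let $Z$ be the set of kinks of $q$ outside $S$. There are structural $N,M_2$ such that*

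$$\Phi_k=s_k+N\sum_{\alpha\in Z}\hat a_\alpha\min\{D_{k,\alpha},\,M_2\hat a_\alpha s_k\}$$

*lies in $[s_k/2,2s_k]$ and, at each step in this chart with $S_k=S_{k+1}=S$,*

$$\Phi_{k+1}\ge\Phi_k+c(\gamma_k^++\chi_k)s_k-Cs_k^2 .$$

*Proof.* Take $M_2=M_0+1$ and $N=2(M_1+2)/\mu^2$. By (3) and (8), $\Phi_k=(1+O_*(\varepsilon^2))s_k$. For $\rho$ small in terms of $\kappa$, we have $\gamma_k^-\le s_k$.

At a free step, each $D_{k,\alpha}$ changes by $O(s_k^2)$, and $s_{k+1}\ge s_k+\gamma_k^+s_k-Cs_k^2$. The claim follows.

At a bounce, use

$$\langle\nabla^Sz_\alpha,\nabla^Sz_\beta\rangle=\langle\nabla z_\alpha,\nabla z_\beta\rangle-\langle J_S\nabla z_\alpha,K_S^{-1}J_S\nabla z_\beta\rangle .$$

The first term is nonnegative, and it is at least $\mu$ when $\alpha=\beta$. The second is $O_*(\hat a_\alpha\hat a_\beta)$. By (13), for $\alpha\in Z$,

$$D_{k+1,\alpha}-D_{k,\alpha}\ge\big(\tfrac12\mu^2\mathbf 1_{\alpha\in E_k}-O_*(\sigma_k)\big)\hat a_\alpha s_k. \tag{17}$$

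Also by (13), the cap $M_2\hat a_\alpha s_k$ falls by at most $O_*(\sigma_k)\hat a_\alpha s_k$. For $\alpha\in E_k$, (8) shows that $D_{k,\alpha}$ lies at least $\hat a_\alpha s_k$ below the cap. Hence (17) also holds for the truncated quantities in $\Phi$. Summing and using (3),

$$\Phi_{k+1}-\Phi_k\ge\big(-M_1+\tfrac12N\mu^2-O_*(\varepsilon^2)\big)\sigma_ks_k-Cs_k^2\ge\sigma_ks_k-Cs_k^2 .$$

This suffices, since $\sigma_k\ge c$ and $\gamma_k^+\le1$. ∎

**Corollary A.6 (Speed and amplitude).** *Assume $\gamma_k\ge-\kappa\mathcal L(\theta_k)$.*

1. *There is $\tau_*>0$ such that, if $k\le l$ and $\tau_l-\tau_k\le\tau_*$, then with $\bar s=\max_{k\le t\le l}s_t$,*
$$\|\theta_l-\theta_k\|+\sum_{t=k}^{l-1}\chi_ts_t\le C(\bar s+\tau_l-\tau_k).$$
2. *If a run of rule (1) stays in $U$ and has a bounded clock, then it converges. Moreover, $s_k\ge c'/k$ for large $k$, and $s_k\ge c'\delta_k$ for large $k$ if $(\delta_k)$ is nonincreasing. Here $c'>0$ may depend on the run.*

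*Proof.* For (1), choose a chart with $\theta_k\in\frac13B_q$. While the run remains in $\frac12B_q$, split it at the switches and sum Lemma A.5. This bounds $\sum\chi_ts_t$. Equations (10) and (13) then bound the displacement. For small $\tau_*$ and $\rho$, that bound prevents an exit from $\frac12B_q$.

For (2), a bounded clock gives $s_k\to0$, so the iterates converge by (1). Eventually the chart and the pattern are fixed. Since $\gamma_k^+\ge\delta_k-s_k$, Lemma A.5 gives $\Phi_{k+1}\ge(1+c\delta_k-C\Phi_k)\Phi_k$. With new constants, $y_k=1/\Phi_k$ satisfies

$$y_{k+1}\le(1-c\delta_k)y_k+C .$$

Thus $y_k=O(k)$. If $(\delta_k)$ is positive and nonincreasing, then for any $M'\ge C/c$ the bound $y_k\le M'/\delta_k$ passes from $k$ to $k+1$. It holds at the initial index when $M'$ is large. ∎

### A.5. Proof of Theorem 3.2

Take $\mathcal K=\{q\}$ and $S=A(q)$. Choose $B_q$ so small that the inequalities defining a blocked point hold uniformly on $\mathcal M_S\cap B_q$. While the run is in $U$, the pattern $S_k$ is compatible with $q$ and contained in $S$. Hence $S_k=S$, and every step after time $k_*$ is free or a settled bounce.

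*The trap.* Fix a kink $\alpha$ of $q$. At a free step, (10) gives

$$D_{k+1,\alpha}\le D_{k,\alpha}-cs_k^2+Cs_k^2e_k.$$

At a bounce, $D_{k+1,\alpha}\le D_{k,\alpha}+Cs_k$. Set $\Psi_k=V_k+\zeta D_{k,\alpha}$ for a small constant $\zeta>0$. By (8), $\Psi_k\ge s_k/4$. Lemma A.4 and Young's inequality applied to $3\gamma_k^+s_k$ give

$$\Psi_{k+1}\le\Psi_k-c(s_k^2+\chi_ks_k)+C(\gamma_k^+)^2\qquad(k\ge k_*).$$

Therefore, for $l\ge k\ge k_*$,

$$s_l+\sum_{t=k}^{l-1}(s_t^2+\chi_ts_t)\le C\Big(s_k+|D_{k,\alpha}|+\sum_{t\ge k}(\gamma_t^+)^2\Big). \tag{18}$$

The first $k_*$ iterates stay within $C\|\theta_0-q\|$ of $q$, and $\|p_{t+1}-p_t\|\le C(s_t^2+\chi_ts_t)$. So (18) with $k=k_*$ gives $\|\theta_l-q\|\le C\Delta$ up to and including any first exit from $U$. For small $\rho_0$ there is no exit.

The same bound gives $\sum_k\mathcal L(\theta_k)\le C\Delta$ and convergence to some $\theta_\infty\in\mathcal M$. Lemma A.2 implies $A(\theta_\infty)=S$, which gives the bound on the sharpness.

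For CDP, $\gamma_k^+=0$. If $\theta_0$ is close enough to $q$, the bound just proved shows inductively that $\kappa\mathcal L(\theta_k)\le\varepsilon$. Thus CDP is a run of the required kind.

*The rate.* Constants may now depend on $\kappa$. Since $s_k\to0$ and the clock is bounded, (16) forces infinitely many bounces. For large $k$, let $t$ be the last bounce before $k$. Then $s_t\le Cs_k$ by (16).

Apply (18) at time $t$ with some $\alpha\in E_t$, for which $|D_{t,\alpha}|\le Cs_t$. With $T_k=\sum_{l\ge k}s_l^2$, we obtain

$$T_k+\sup_{l\ge k}s_l\le Cs_k .$$

Hence $T_{k+1}=T_k-s_k^2\le T_k-cT_k^2$, and so $T_k=O(1/k)$. Also $s_{2k}\le Cs_l$ for $k\le l\le2k$, which gives $ks_{2k}^2\le CT_k$. Thus $s_k=O(1/k)$. Corollary A.6(2) gives the matching lower bound. ∎

### A.6. Proof of Theorem 3.3

Let $\bar s\to0$ be the maximal amplitude on a segment. Parametrize the segment by its clock. Let $I_\alpha(t)$ be the sum of $\Lambda_{k,\alpha}$ over the bounces with $\alpha\in E_k$ up to clock time $t$.

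By Corollary A.6(1), the increments of the path and of each $I_\alpha$ over $[t,t']$ are $O(\bar s+t'-t)$. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a Lipschitz path $p$ in $\mathcal M$ and to nondecreasing Lipschitz functions $I_\alpha$. There are at most $Wm$ switches. So we may also assume that the list of patterns is fixed and that the switch times converge.

Consider a limiting interval with pattern $S$. Pairs in $S$ are active along the corresponding iterates, and pairs outside $S$ have $z_\alpha(\theta_k)\le Cs_k$. Hence $S$ is compatible with $p(t)$.

Use (11) at free steps, and $s_{k+1}^2e_{k+1}\le Cs_k^2$ at all others. This gives

$$\sum_ks_k^2(e_k+s_k+\chi_k)\le C\bar s\Big(\bar s+\sum_k(s_k^2+\chi_ks_k)\Big)\to0 .$$

We may therefore sum (10) and (13) and pass to the limit:

$$p(t')-p(t)=-\int_t^{t'}\nabla^S\log\lambda_S(p)\,d\tau-\sum_{\alpha\notin S}\int_t^{t'}\nabla^Sz_\alpha(p)\,dI_\alpha .$$

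Each $I_\alpha$ is locally constant where $z_\alpha(p)<0$. So (2) holds with $\nu_\alpha=\dot I_\alpha$.

Finally, $\frac{d}{dt}z_\alpha(p)=0$ almost everywhere on $\{z_\alpha(p)=0\}$. Taking the inner product of (2) with $\dot p$ gives the last assertion. ∎

### A.7. Proof of Theorem 3.4

*The loss.* We have $3\gamma_k^+-\gamma_k^-\le4\delta_k-\kappa\mathcal L(\theta_k)$ and $\mathcal L(\theta_k)\ge cs_k^2$. For large $\kappa_0$, Lemma A.4 gives

$$V_{k+1}\le V_k+4\delta_ks_k-s_k^3$$

at all but a bounded number of steps. At such a step, if $s_k^2\ge8\delta_k$, then $V_k$ decreases by at least $s_k^3/2$. Otherwise $V_{k+1}\le C\sqrt{\delta_k}$. This proves the uniform bound on the loss. It also shows that $s_k\to0$ if the run stays in $U$.

*The clock.* If the clock were bounded, Corollary A.6(2) would give $s_k\ge c'\delta_k$ for large $k$. Then $\sum s_k^2=\infty$, a contradiction. So $\tau_k\to\infty$.

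*Limit points.* The nonincreasing patterns $S_k$ eventually equal some $S$. Put $F=\log\lambda_S$. Let $\Sigma$ be the set of points that are stationary with pattern $S$ and at which $J_S$ has full rank and $\lambda_S$ is simple.

The set $\Sigma$ is semialgebraic. It therefore has finitely many connected components, and any two points of a component are joined within it by a continuous path that is $C^1$ off a finite set [BCR98, Chapter 2]. Along such a path, $\dot F=-\sum\nu_\alpha\dot z_\alpha=0$ almost everywhere. Hence $F(\Sigma)$ is finite.

Suppose $F(\theta_k)$ does not converge. Choose $b<b'$ strictly between its lower and upper limits, with $b\notin F(\Sigma)$. There are arbitrarily late segments $[k',k'']$ with

$$F(\theta_{k'})\le b<F(\theta_k)\quad(k'<k\le k''),\qquad F(\theta_{k''})\ge b'.$$

By Corollary A.6(1), their clock lengths are eventually at least some fixed $T>0$. Truncate them to clock length $T+o(1)$. Theorem 3.3 yields a one-way trajectory with pattern $S$, $F(p(0))=b$, and $F(p(t))\ge b$ throughout. Since $\dot F=-\|\dot p\|^2$, it is constant. Then $p(0)\in\Sigma$, contradicting the choice of $b$.

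Thus $F(\theta_k)$ converges. Given any limit point, apply Theorem 3.3 to late segments of clock length $1+o(1)$ whose initial iterates approach it. The resulting trajectory has constant $F$, so it is constant. Its initial point is therefore stationary. ∎

### A.8. Proof of Corollary 3.5

First, $p$ is the only one-way trajectory from $p(0)$ up to time $T$. Away from kinks, (2) is a smooth differential equation. At $t_i$, the kink $\alpha$ must leave the pattern, since otherwise $z_\alpha$ would become negative while $\alpha\in S$. Afterwards $\dot z_\alpha<0$ for every $\nu_\alpha\ge0$, so $z_\alpha<0$ and $\nu_\alpha=0$.

Take $\mathcal K=p([0,T])$ and let $\theta_0\to p(0)$. While the run is in $U$ and $\tau_k\le T$, Lemma A.4 gives $s_k\le Ce^{CT}s_0$. Theorem 3.3 and uniqueness then give $\theta_k=p(\tau_k)+o(1)$, uniformly. In particular, the run does not leave $U$ before clock time $T$.

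Suppose that, along a sequence of initializations, the total clock is at most some $T'<T$. Each such run converges by Corollary A.6(2) and bounces infinitely often by (16). Its limit therefore has a kink. For $\theta_0$ close to $p(0)$, this limit is close to some $p(t_i)$. The unique kink $\alpha$ of $p(t_i)$ is then the only pair that bounces at late times, and eventually $S_k=A(p(t_i))$.

For this pattern the drift decreases $z_\alpha$. By (10), (11) and (17), the sequence $D_{k,\alpha}-M's_k^2e_k$ is eventually nondecreasing when $M'$ is a large constant. It is positive at late bounces by (9), yet it tends to zero. This is a contradiction.

Hence, for any fixed $t<T$, some iterate lies within $o(1)$ of $p(t)$. For $t$ close to $T$, this iterate is aligned, has pattern $A(q)$, and is close to $q$. Apply Theorem 3.2 from it and let $t\uparrow T$. ∎

## Appendix B. The two-neuron example

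*Proof of Proposition 1.2.* Let $S=\{(1,1),(1,2),(2,1)\}$ and $\mathbf 1=(1,1)^T$. Then $\mathcal M_S$ is given by $a_1z_{11}+a_2z_{21}=1$ and $a_1z_{12}=1$, and

$$K_S=\begin{pmatrix}z_{11}\\z_{12}\end{pmatrix}\begin{pmatrix}z_{11}\\z_{12}\end{pmatrix}^T+a_1^2G+(a_2^2+z_{21}^2)\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

At $a_2=z_{21}=0$, this equals $a_1^{-2}\mathbf 1\mathbf 1^T+a_1^2G$. Its eigenvalues are

$$\lambda^0(a_1)=2a_1^{-2}+\tfrac32a_1^2\qquad\text{and}\qquad\tfrac12a_1^2.$$

For $a_1\ge1$, all its entries and eigenvalues are at least $\lambda^0/7$. So, with $\mu=\frac18$, points of $\mathcal M_S$ are regular whenever $1\le a_1\le R+1$, $z_{22}\le0$, and $a_2,z_{21}>0$ are small enough.

Let $q\in\mathcal M_S$ have $a_1=R$, $a_2=\omega$, $z_{21}=\omega^2$ and $z_{22}=0$. Then $\lambda_1(q)\ge\frac32R^2$.

At $a_2=z_{21}=0$ we have $\partial_{a_1}\lambda_S=3a_1$ and $\nabla_{w_1}\lambda_S=2(x_1+x_2)/a_1$. Hence $J_S\nabla\lambda_S=6\cdot\mathbf 1$. In (2), the multiplier $\nu=\nu_{22}$ is almost everywhere either zero or determined by $\dot z_{22}=0$, so $\nu=O(a_2+z_{21})$. With $v$ the unit top eigenvector of $K_S$, equation (2) gives

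$$\begin{aligned}\lambda_S\dot a_1&=-3a_1+\frac{12}{a_1\lambda^0(a_1)}+O(a_2^2+z_{21}^2),\\ \lambda_S\dot a_2&=\xi z_{21}-2v_1^2a_2,\\ \lambda_S\dot w_2&=(\xi a_2-2v_1^2z_{21})x_1-\lambda_S\nu x_2,\end{aligned}$$

where $\xi=6/\lambda^0(a_1)+O(a_2^2+z_{21}^2)>0$.

At $q$, with $\nu=0$ and $\omega$ small, this gives $\dot z_{22}>0$. So $q$ is blocked. As initializations, take the interior of the set of aligned points with pattern $S$. This set accumulates at $q$: decrease $z_{22}$ slightly, and then add a much smaller multiple of the top Hessian eigenvector. Part (1) now follows from Theorem 3.2.

For part (2), the equations give almost everywhere

$$\lambda_S\dot z_{21}=\vartheta\,(\xi a_2-2v_1^2z_{21}),$$

with $\vartheta=1$ if $\nu=0$ and $\vartheta=\frac34$ otherwise. By Grönwall's inequality, on any fixed interval $[0,T]$, every one-way trajectory from $q$ with patterns contained in $S$ satisfies

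$$c_T\omega^2\le a_2,\,z_{21}\le C_T\omega,\qquad-C_T\omega\le z_{22}\le0,$$

provided $\omega$ is small. Its coordinate $a_1$ follows, up to $O(\omega^2)$, the scalar equation obtained by setting $a_2=z_{21}=0$. The solution of that equation decreases from $R$ to $(4/3)^{1/4}>1$, where $\lambda^0=2\sqrt3<4$.

Choose $T$ large and then $\omega$ small. All these trajectories lie in one compact set $\mathcal K$ of regular points and end where $\lambda_S<3.9$.

Now let $\theta_0\to q$ and $\delta_0\to0$. By Theorem 3.4, the loss is $O(\mathcal L(\theta_0)+\delta_0)$ while the run is in $U$. By Theorem 3.3, the run cannot leave $U$ before clock time $T$. By Theorem 3.4 again, its clock does reach $T$. The iterate at that time is within $o(1)$ of one of the endpoints above. Its kernel differs from $K_S$ by $O(\omega^2)+o(1)$, so its sharpness is below $4$. ∎
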